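\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\tO}{\widetilde O}
\newcommand{\sg}{\bar\sigma_T}

\title{The Price of Gap-Free Variance-Aware Regret Bounds\\ for Multinomial Logistic MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

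\begin{abstract}
We study the limits of variance-aware regret bounds for episodic Markov decision processes (MDPs) with multinomial logistic (MNL) transitions. For dimension $d$, horizon $H$ and $T$ episodes, \citet{bgr26} state a bound $\tO(dH^2\sg\sqrt T)$, where $\sg$ measures the variance of the optimal action at the visited states. Their full bound contains a term $\nu_{\max}d^2H$, treated as lower order, where $\nu_{\max}$ is a ratio of variances to suboptimality gaps. We prove that no algorithm avoids this term. If $H\ge3$, $T\ge d^2H$ and $d\gtrsim\log T$, the minimax regret under the constraints $\sg\le\sigma$ and $\nu_{\max}\le\nu$ is
\[
\widetilde\Theta\big(\min\{dH^2\sigma\sqrt T+\nu d^2H,\ dH^{3/2}\sqrt T\}\big),
\]
up to an additive $\tO(\sqrt\kappa\,d^2H^2)$, where $\kappa\ge81$ is the usual non-linearity constant. In this range, every learner can be forced to incur the worst-case regret while $\sg=0$. When reachable states do not depend on the action, the gaps can be removed from the bound, but $\kappa$ then returns to the leading term. For a fixed initial state we determine its exponent: it is $1/8$ for MNL bandits and $1/4$ for MDPs, already with three stages, two actions and $d=3$.
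\end{abstract}

\section{Introduction}

In episodic reinforcement learning, a learner plays $T$ episodes of $H$ steps in an MDP with unknown transitions. Its regret $\Reg_T$ is the value it loses against an optimal policy. When there are many states, the transitions have to be modelled. The MNL mixture model of \citet{hwang23} takes them to be a softmax of $d$ known features.

The first regret bound for this model was $\tO(\kappa dH^2\sqrt T)$ \citep{hwang23}, where $\kappa$ can be exponential in the norm of the parameter. \citet{li24} moved $\kappa$ to a lower-order term, and \citet{park24} proved a lower bound $\Omega(dH^{3/2}\sqrt T)$. \citet{bgr26} then introduced $\sg^2$, the normalised average variance of the optimal next-state value when the \emph{optimal} action is taken at the states that the learner visits. They state an upper bound $\tO(dH^2\sg\sqrt T)$ and match it on the instance of \citet{park24}. They conclude that $\sg$ characterises the regret.

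Their complete bound \citep[Appendix~B.2]{bgr26} also contains $\nu_{\max}d^2H$, where $\nu_{\max}$ has a suboptimality gap in its denominator. This is why their analysis is limited to finite action spaces, and they leave vanishing gaps open. The same restriction appears for MNL bandits \citep{bgr25}. It also matters for finite MDPs. Indeed, if a remainder may depend on the gaps, logarithmic regret is achievable \citep{sj19}. The coefficient of $\sqrt T$ is therefore meaningful only together with a control of the remainder.

Binary logistic bandits have no such term. There, the leading term scales with the standard deviation of the optimal arm, and the remainder involves no gap \citep{abeille21}. This leads to the question we address:

\smallskip
\hspace*{1em}\emph{Can the gaps be removed from variance-aware bounds for MNL mixture MDPs, and at what price?}

\paragraph{Main contributions}
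\begin{itemize}[leftmargin=*]
\item \textbf{The gap term is unavoidable.} Let $H\ge3$, $T\ge d^2H$ and $d\gtrsim\log T$. For all $\sigma,\nu\ge0$ and every learner, we give an instance with $\nu_{\max}\le\nu$ and $\kappa=81$ on which, with high probability, $\sg\le\sigma$ and
\[
\Reg_T\gtrsim\Psi(\sigma,\nu):=\min\big\{dH^2\sigma\sqrt T+\nu d^2H,\ dH^{3/2}\sqrt T\big\}
\]
(Theorem~\ref{thm:lower}). Taking $\sigma=0$ and $\nu$ large shows that $\sg$ alone does not control the regret.

\item \textbf{A matching upper bound for any action space.} A single-phase optimistic algorithm attains $\tO(\Psi(\sg,\nu_{\max})+\sqrt\kappa\,d^2H^2)$ (Theorem~\ref{thm:upper}). We prove this through an offset version of $\sg$ that stays finite when gaps vanish. In the range above, the resulting bound is tight for every profile of this quantity (Corollary~\ref{cor:profile}). The algorithm is not computationally efficient.

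\item \textbf{The exact price of a gap-free bound.} Suppose that the initial state is fixed and that reachable states do not depend on the action. A bound whose remainder involves no gap then exists, but $dH^2\sg\sqrt T$ must be multiplied by a power of $\kappa$. Up to logarithms, the best multiplier is $\kappa^{1/8}$ for MNL bandits and $\kappa^{1/4}$ for MDPs (Theorems~\ref{thm:priceup} and~\ref{thm:pricelow}). Both lower bounds hold with $d=3$ and two actions. Thus the binary result does not extend to three outcomes, and MDPs are strictly harder than bandits in this respect.
\end{itemize}

Table~\ref{tab} places these results next to earlier ones.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
& Reference & Regret\\
\midrule
Upper bound & \citet{li24} & $dH^2\sqrt T$\\
& \citet{bgr26}, as stated & $dH^2\sg\sqrt T+H^{3/2}\sqrt T+\nu_{\max}d^2H$\\
& Theorem~\ref{thm:upper} & $\Psi(\sg,\nu_{\max})$\\
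\midrule
Lower bound & \citet{park24} & $dH^{3/2}\sqrt T$\\
& \citet{bgr26} & $dH^2\sg\sqrt T$, on the instance of \citet{park24}\\
& Theorem~\ref{thm:lower} ($d\gtrsim\log T$) & $\Psi(\sigma,\nu)$ for all $\sigma,\nu$\\
\midrule
Gap-free, both bounds & Theorems~\ref{thm:priceup}, \ref{thm:pricelow}: bandits & $\kappa^{1/8}\cdot dH^2\sg\sqrt T$\\
(regular models) & Theorems~\ref{thm:priceup}, \ref{thm:pricelow}: MDPs & $\kappa^{1/4}\cdot dH^2\sg\sqrt T$\\
\bottomrule
\end{tabular}
\caption{Regret bounds, without logarithms, factors of the parameter norm and other lower-order terms. Regular models are defined in Section~\ref{sec:form}. The theorems give the ranges of $d$, $H$ and $T$.}
\label{tab}
\end{table}

The main construction hides all the variance of the optimal policy in a few states among exponentially many. To locate them, the learner has to try noisy actions at states whose optimal action is noiseless, and $\sg$ does not record these trials. We must then show that the hidden states are almost never visited. Fano's inequality gives only a constant bound on this probability. We obtain $e^{-\Omega(d)}$ by dominating all the likelihoods with the predictions of online gradient descent.

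\paragraph{Related work}
Most variance-dependent bounds use the largest variance or the variance of the actions actually played \citep{zb19,zzd23,zhao23}, and need no gap. \citet{jia24} prove lower bounds in terms of the played variance in contextual bandits. Closest in spirit, \citet{chen25} show that an unconditional total variance does not suffice for gap-dependent bounds in tabular MDPs. These works do not treat the optimal action along the learner's trajectory.

Several of our tools are borrowed. Placing one bandit problem at each stage follows \citet{zgs21} and \citet{park24}. Bounding a guessing probability by a sum of maximised likelihoods is the idea behind Shtarkov sums and maximal leakage \citep{shtarkov87,issa20}. Our two-point arguments are of the type used by \citet{lattimore15}. Our upper bounds use standard ideas: optimistic maximum likelihood with a second-order analysis \citep{wang25}, a mean--variance index \citep{sani12}, and a trade-off of the form found by \citet{cms07}.

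\section{Problem Formulation}\label{sec:form}

We use the setting of \citet{bgr26}, with a fixed initial state $s_1$.

\paragraph{Framework}
A \emph{model} is everything that the learner knows: the states $\cS$, the actions $\cA$, the horizon $H$, the state $s_1$, rewards $r_h(s,a)\in[0,1]$, finite reachable sets $\cS_{h,s,a}$, features $\phi(s'|s,a)\in\R^d$ and a radius $B\ge1$. An \emph{instance} is a model together with unknown parameters $\theta_1^*,\dots,\theta_H^*$ in $\Theta=\{\theta:\|\theta\|_2\le B\}$. At stage $h$, action $a$ leads from $s$ to $s'\in\cS_{h,s,a}$ with probability $p_{h,s,a}^{s'}(\theta_h^*)$, where
\[
p_{h,s,a}^{s'}(\theta)=\frac{\exp(\phi(s'|s,a)^\top\theta)}{\sum_{s''\in\cS_{h,s,a}}\exp(\phi(s''|s,a)^\top\theta)}.
\]
In episode $t$ the learner selects a policy $\pi_t$, possibly randomised, and observes the trajectory $(s_{t,h},a_{t,h})_h$. With the usual value functions $V_h^\pi$, $V_h^*$ and $Q_h^*$,
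\[
\Reg_T=\sum_{t=1}^T\big(V_1^*(s_1)-V_1^{\pi_t}(s_1)\big).
\]
For $H=2$, a single transition is followed by a known payoff. We call this case an \emph{MNL bandit}.

\paragraph{Problem-dependent constants}
Write
\[
v_h(s,a)=\Var[V_{h+1}^*(s')\mid s,a],\qquad g_h(s,a)=V_h^*(s)-Q_h^*(s,a).
\]
Let $v_h^*(s)$ be the largest value of $v_h(s,a)$ over optimal actions, which is the tie-breaking rule of \citet{bgr26}. Their two constants are
\[
\sg^2=\frac{W_T}{TH^3},\quad W_T=\sum_{t,h}v_h^*(s_{t,h}),
\qquad
\nu_{\max}=\sup_{h,s}\frac{2\sup_{a,a'}|v_h(s,a)-v_h(s,a')|}{\inf\{g_h(s,a):g_h(s,a)>0\}}.
\]
The ratio is $0$ if all actions are optimal or if its numerator vanishes. Note that $dH^2\sg\sqrt T=d\sqrt{HW_T}$. To allow for vanishing gaps, we define the \emph{offset variance} at level $\nu\ge0$:
\[
\sg(\nu)^2=\frac1{TH^3}\sum_{t,h}\sup_{a\in\cA}\big[v_h(s_{t,h},a)-\nu g_h(s_{t,h},a)\big].
\]
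It is non-increasing in $\nu$, and $\sg(\nu)=\sg$ for $\nu\ge\nu_{\max}$.

\begin{definition}[Gap-free guarantee]
Fix a model and $T$. A learner has a \emph{$(\Lambda,R)$-guarantee} if, for every choice of the parameters, with probability at least $0.9$,
\[
\Reg_T\le\Lambda\cdot dH^2\sg\sqrt T+R.
\]
\end{definition}

\begin{definition}[Regular model]
A model is \emph{regular} if, at each $(h,s)$, either all actions have the same reachable set, or every action has a single reachable state.
\end{definition}

\paragraph{Assumptions}
\begin{itemize}[nosep,leftmargin=*]
\item The features satisfy $\|\phi(s'|s,a)\|_2\le1$.
\item As in \citet[Equation~(2)]{bgr26}, $p_{h,s,a}^{s'}(\theta)\,p_{h,s,a}^{s''}(\theta)\ge1/\kappa$ for all $\theta\in\Theta$ and all $s',s''\in\cS_{h,s,a}$. Equivalently, each of these probabilities is at least $\kappa^{-1/2}$.
\item If $\cS$ or $\cA$ is infinite, the maxima that define optimal and optimistic actions are attained by measurable selections.
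\end{itemize}

\paragraph{Additional Notations}
The letters $c,C$ denote positive universal constants, and $\lesssim$ hides such a constant. The notation $\tO$ also hides logarithms of $B,H,T,\kappa$ and $1/\delta$. Note that $\log\kappa$ can be of order $B$.

\section{Algorithm and Regret Analysis}

We first give the upper bound against which our lower bounds are measured. We do not use the one of \citet{bgr26}, because the guarantee of their exploration routine fails on a simple example (Appendix~\ref{app:explo}).

\subsection{Algorithm}

Let $\ell_{t,h}(\theta)=-\log p_{h,s_{t,h},a_{t,h}}^{s_{t,h+1}}(\theta)$ and $\beta=2d\log(3BT)+2\log(H/\delta)+4$. Define
\begin{equation}\label{eq:conf}
\cC_{t,h}=\Big\{\theta\in\Theta:\ \sum_{i<t}\ell_{i,h}(\theta)\le\min_{\theta'\in\Theta}\sum_{i<t}\ell_{i,h}(\theta')+\beta\Big\}.
\end{equation}
Algorithm~\ref{alg} applies the optimistic recursion of \citet{bgr26} to these sets. It has no exploration phase.

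\begin{algorithm}[ht]
\caption{Optimistic maximum likelihood}\label{alg}
\For{each episode $t=1,\dots,T$}{
Set $\widetilde V_{t,H+1}=0$ and, for $h=H,\dots,1$,\\
\quad $\widetilde Q_{t,h}(s,a)=r_h(s,a)+\max_{\theta\in\cC_{t,h}}\sum_{s'}p_{h,s,a}^{s'}(\theta)\widetilde V_{t,h+1}(s')$\\
\quad $\widetilde V_{t,h}(s)=\max_a\widetilde Q_{t,h}(s,a)$\\
Play a policy that is greedy for $(\widetilde Q_{t,h})_h$}
\end{algorithm}

\subsection{Regret Analysis}

\begin{thm}[Regret bound]\label{thm:upper}
With probability at least $1-4\delta$, Algorithm~\ref{alg} satisfies
\[
\Reg_T\le\tO\Big(\min\Big\{\inf_{\nu\ge0}\big[dH^2\sg(\nu)\sqrt T+\nu d^2H\big],\ dH^{3/2}\sqrt T\Big\}+\sqrt\kappa\,d^2H^2\Big).
\]
In particular, $\Reg_T\le\tO(\Psi(\sg,\nu_{\max})+\sqrt\kappa\,d^2H^2)$.
\end{thm}

The proof is in Appendix~\ref{app:upper}. The theorem covers continuous action spaces. For example, let $\cS$ be finite and $\cA$ compact, with rewards and features continuous in $a$ and reachable sets locally constant in $a$. The closure of $\{a:v_h(s,a)>2v_h^*(s)\}$ then contains no optimal action. If $v_h^*(s)>0$, this follows from continuity. If $v_h^*(s)=0$, it holds because the vanishing of $v_h(s,a)$ depends only on $\cS_{h,s,a}$. The gap is thus bounded below on this set. Hence every such instance has a finite $\nu$ with $\sg(\nu)\le\sqrt2\,\sg$, even if $\nu_{\max}=\infty$.

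This $\nu$ depends on the unknown parameters. Our main result shows that such a dependence is necessary.

\begin{thm}[Lower bound]\label{thm:lower}
Let $d\ge3$, $H\ge3$, $T\ge d^2H$ and $\sigma,\nu\ge0$. Put $M=\min\{T,\,1+1/(H\sigma^2)\}$. There is a finite model with $B=1$, $\kappa=81$ and at most three reachable states per action with the following property. For every learner, there are parameters such that $\nu_{\max}\le\nu$ and, with probability at least $1-7Me^{-d/16}$,
\[
\sg\le\sigma\qquad\text{and}\qquad
\Reg_T\ge c\min\big\{dH^2\sigma\sqrt T+\nu d^2H,\ dH^{3/2}\sqrt T\big\}.
\]
\end{thm}

The proof is in Appendix~\ref{app:lower}. The learner may know $\sigma$ and $\nu$. Since $\sg$ is random and depends on the learner, it matters that both inequalities hold on one event. Three cases, all with $\nu$ large, are worth noting.
\begin{itemize}[nosep,leftmargin=*]
\item For $\sigma=0$ and $d\ge16\log(7T/\delta)$, with probability $1-\delta$ the regret is $\Omega(dH^{3/2}\sqrt T)$ and $\sg=0$.
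\item For $\sigma=1/H$, the favourable regime emphasised by \citet{bgr26}, the same regret is forced for every $T\ge d^2H$ once $d\gtrsim\log(H/\delta)$.
\item For $\sigma=H^{-1/2}$ we recover the rate of \citet{park24}. It now holds with probability $1-14e^{-d/16}$ and with constant $B$ and $\kappa$.
\end{itemize}

The same construction shows that the infimum in Theorem~\ref{thm:upper} is tight for every trade-off between variances and gaps.

\begin{cor}\label{cor:profile}
Let $d,H\ge3$ and $T\ge d^2H$, and let $\psi:[0,\infty)\to[0,H^{-1/2}]$ be non-increasing. For every learner there is an instance with $B=1$ and $\kappa=81$ on which, with probability at least $1-7Te^{-d/16}$, we have $\sg(\nu)\le\psi(\nu)$ for all $\nu\ge0$ and
\[
\Reg_T\ge c\inf_{\nu\ge0}\big[dH^2\psi(\nu)\sqrt T+\nu d^2H\big].
\]
\end{cor}

\subsection{Gap-Free Bounds}

The instance with $\sg=0$ offers a deterministic action and a random action at the same state. Regular models exclude this, and they do admit gap-free guarantees.

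\begin{thm}\label{thm:priceup}
On every regular model, some learner has a $(\Lambda,R)$-guarantee with $R=\tO(\sqrt\kappa\,d^2H^2)$ and
\begin{enumerate}[nosep,label=(\roman*)]
\item $\Lambda=\tO(1)$, if reachable sets have at most two elements and rewards do not depend on the action;
\item $\Lambda=\tO(\kappa^{1/8})$, if $H=2$;
\item $\Lambda=\tO(\kappa^{1/4})$, in general.
\end{enumerate}
\end{thm}

The instance of \citet{park24} falls under (i), which explains why it does not reveal the role of the gaps. With three outcomes, neither exponent can be lowered.

\begin{thm}\label{thm:pricelow}
Let $\kappa\ge C$. In each case below there is a finite regular model, with at most three reachable states per action, on which the stated implication holds for every $T\ge\kappa^2d^2H$ and every learner with a $(\Lambda,R)$-guarantee.
\begin{enumerate}[nosep,label=(\alph*)]
\item $H=2$ and $d=3$: if $R\le c\kappa^{-1/4}\sqrt T$, then $\Lambda\ge c\kappa^{1/8}$.
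\item $H=3$ and $d=3$: if $R\le c\kappa^{-1/4}\sqrt T$, then $\Lambda\ge c\kappa^{1/4}$.
\item $H\ge3$ and $d\ge C\log\kappa$: if $R\le c\,dH^{3/2}\sqrt T$, then $\Lambda\ge c\kappa^{1/4}$.
\end{enumerate}
In (a) and (b) there are two actions, and the reachable sets do not depend on the action. In all cases $B\le\log\kappa$.
\end{thm}

The proofs are in Appendices~\ref{app:priceup} and~\ref{app:pricelow}. For fixed $\varepsilon>0$, a remainder $\mathrm{poly}(\kappa,d,H)\,T^{1/2-\varepsilon}$ meets the conditions on $R$ at some $T$ polynomial in $\kappa,d,H$. So such a remainder cannot lower the exponents, even if $\Lambda$ is allowed extra factors of $\log T$. Part (c) shows that Theorem~\ref{thm:priceup}(iii) is tight in $\kappa$, $d$, $H$ and $T$ jointly, unless the remainder is itself as large as the worst-case regret.

The two exponents differ for the following reason. A bandit learner can afford to under-explore a noisy action: if that action is optimal, $\sg$ is large whatever the learner does. In an MDP, a noisy optimal action contributes to $\sg$ only when its state is visited. A learner that under-explores loses reward while $\sg$ stays small.

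\section{Conclusion}

The variance of the optimal action along the learner's trajectory does not by itself determine the regret in MNL mixture MDPs. In the range of Theorem~\ref{thm:lower}, the term $\nu_{\max}d^2H$ is part of the minimax rate. On regular models it can be exchanged for a factor $\kappa^{1/4}$, and for no smaller power of $\kappa$.

Some questions remain. Theorem~\ref{thm:lower} uses exponentially many states and actions in $d$, and it is informative only when $d\gtrsim\log M$. Our bandit lower bound settles the exponent of $\kappa$, but not its joint dependence on $d$. We have not optimised the remainder $\sqrt\kappa\,d^2H^2$ or the running time. Finally, the optimal policy has a large variance in our main construction. Theorem~\ref{thm:lower} therefore says nothing about bounds in terms of the optimal policy's own trajectory, which are the subject of a separate question of \citet{bgr26}.

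\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et al.(2011)]{ay11} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Abeille et al.(2021)]{abeille21} M.~Abeille, L.~Faury and C.~Calauz\`enes. Instance-wise minimax-optimal algorithms for logistic bandits. \emph{AISTATS}, 2021.
\bibitem[Boudart et al.(2025)]{bgr25} P.~Boudart, P.~Gaillard and A.~Rudi. Enjoying non-linearity in multinomial logistic bandits: a minimax-optimal algorithm. arXiv:2507.05306.
\bibitem[Boudart et al.(2026)]{bgr26} P.~Boudart, P.~Gaillard and A.~Rudi. Minimax optimal variance-aware regret bounds for multinomial logistic MDPs. arXiv:2605.19768, version of May 2026.
\bibitem[Cesa-Bianchi et al.(2007)]{cms07} N.~Cesa-Bianchi, Y.~Mansour and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.
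\bibitem[Chen et al.(2025)]{chen25} S.~Chen, R.~Zhou, Z.~Zhang, M.~Fazel and S.~S.~Du. Sharp gap-dependent variance-aware regret bounds for tabular MDPs. \emph{NeurIPS}, 2025.
\bibitem[Hwang and Oh(2023)]{hwang23} T.~Hwang and M.~Oh. Model-based reinforcement learning with multinomial logistic function approximation. \emph{AAAI}, 2023.
\bibitem[Issa et al.(2020)]{issa20} I.~Issa, A.~B.~Wagner and S.~Kamath. An operational approach to information leakage. \emph{IEEE Transactions on Information Theory}, 66, 2020.
\bibitem[Jia et al.(2024)]{jia24} Z.~Jia, J.~Qian, A.~Rakhlin and C.-Y.~Wei. How does variance shape the regret in contextual bandits? arXiv:2410.12713.
\bibitem[Lattimore(2015)]{lattimore15} T.~Lattimore. The Pareto regret frontier for bandits. arXiv:1511.00048.
\bibitem[Li et al.(2024)]{li24} L.-F.~Li, Y.-J.~Zhang, P.~Zhao and Z.-H.~Zhou. Provably efficient reinforcement learning with multinomial logit function approximation. \emph{NeurIPS}, 2024.
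\bibitem[Park et al.(2024)]{park24} J.~Park, J.~Kwon and D.~Lee. Infinite-horizon reinforcement learning with multinomial logistic function approximation. arXiv:2406.13633.
\bibitem[Sani et al.(2012)]{sani12} A.~Sani, A.~Lazaric and R.~Munos. Risk-aversion in multi-armed bandits. \emph{NeurIPS}, 2012.
\bibitem[Shtarkov(1987)]{shtarkov87} Y.~M.~Shtarkov. Universal sequential coding of single messages. \emph{Problems of Information Transmission}, 23, 1987.
\bibitem[Simchowitz and Jamieson(2019)]{sj19} M.~Simchowitz and K.~Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. \emph{NeurIPS}, 2019.
\bibitem[Wang et al.(2025)]{wang25} Z.~Wang, D.~Zhou, J.~C.~S.~Lui and W.~Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. \emph{ICLR}, 2025.
\bibitem[Zanette and Brunskill(2019)]{zb19} A.~Zanette and E.~Brunskill. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. arXiv:1901.00210.
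\bibitem[Zhao et al.(2023)]{zhao23} H.~Zhao, J.~He, D.~Zhou, T.~Zhang and Q.~Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: adaptivity and computational efficiency. arXiv:2302.10371.
\bibitem[Zhou et al.(2021)]{zgs21} D.~Zhou, Q.~Gu and C.~Szepesv\'ari. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. \emph{COLT}, 2021.
\bibitem[Zhou et al.(2023)]{zzd23} R.~Zhou, Z.~Zhang and S.~S.~Du. Sharp variance-dependent bounds in reinforcement learning: best of both worlds in stochastic and deterministic environments. arXiv:2301.13446.
\bibitem[Zinkevich(2003)]{zink03} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\newpage
\appendix
\begin{center}\Large APPENDIX\end{center}

\begin{itemize}[nosep,leftmargin=*]
\item[-] Appendix~\ref{app:not}: Notations and elementary facts
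\item[-] Appendix~\ref{app:ups}: Proofs of the upper bounds
\item[-] Appendix~\ref{app:lower}: Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:profile}
\item[-] Appendix~\ref{app:pricelow}: Proof of Theorem~\ref{thm:pricelow}
\item[-] Appendix~\ref{app:explo}: The exploration routine of \citet{bgr26}
\end{itemize}

\section{Notations and Elementary Facts}\label{app:not}

For a distribution $p$ on a reachable set, $pf$ is the mean of $f$, and $\osc(f)=\max f-\min f$ on that set. If every atom of $p$ has mass at least $\kappa^{-1/2}$, then
\begin{equation}\label{eq:osc}
\frac{\osc(f)^2}{2\sqrt\kappa}\le\Var_p(f)\le\frac{\osc(f)^2}4.
\end{equation}
For the lower bound, keep only the two extreme atoms in the variance.

We use the following form of Freedman's inequality, which follows from $e^x\le1+x+x^2$ for $x\le1$. If $\zeta_1,\dots,\zeta_n$ are martingale differences with $\zeta_k\le b$, then with probability at least $1-\delta$,
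\begin{equation}\label{eq:freedman}
\sum_k\zeta_k\le\frac1b\sum_k\E[\zeta_k^2\mid\text{past}]+b\log(1/\delta).
\end{equation}

Finally, let $A_t$ be an event of episode $t$. Put $N=\sum_t\mathbf 1_{A_t}$ and $\bar N=\sum_t\pr(A_t\mid\text{past},\pi_t)$. By successive conditioning, $2^Ne^{-\bar N}$ and $2^{-N}e^{\bar N/2}$ have mean at most $1$. So each of the inequalities
\begin{equation}\label{eq:count}
N\le2\bar N+5,\qquad\bar N\le2N+5
\end{equation}
holds with probability at least $0.9$.

\section{Proofs of the Upper Bounds}\label{app:ups}

\subsection{Confidence Sets}

Write $p_{t,h}(\theta)$ for the next-state law at $(h,s_{t,h},a_{t,h})$, and $I_{t,h}$ for the covariance matrix of the features under $p_{t,h}(\theta_h^*)$. Define
\[
\omega_{t,h}=\max_{\theta\in\cC_{t,h}}\|\theta-\theta_h^*\|_{I_{t,h}}^2,\quad
L=\tfrac12\log\kappa,\quad\gamma=4+2\beta(2+L)^2,\quad
\Gamma=2\gamma dH\log(1+B^2T).
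\]
Then $\Gamma=\tO(d^2H)$ and $\Gamma\ge H\log(1/\delta)$.

\begin{lmm}\label{lem:conf}
For any learner, with probability at least $1-\delta$, we have $\theta_h^*\in\cC_{t,h}$ for all $t,h$, and $\sum_{t,h}\omega_{t,h}\le\Gamma$.
\end{lmm}

\begin{proof}
We fix $h$ and omit it from the notation.

\textbf{Step 1: Hellinger distances.}
Let $\mathsf h_i^2(\theta)=\sum_{s'}\big(p_i^{s'}(\theta)^{1/2}-p_i^{s'}(\theta^*)^{1/2}\big)^2$. The conditional mean of $e^{-(\ell_i(\theta)-\ell_i(\theta^*))/2}$ is $1-\mathsf h_i^2(\theta)/2$. Hence
\[
\exp\Big(\frac12\sum_{i<t}\big[\mathsf h_i^2(\theta)-\ell_i(\theta)+\ell_i(\theta^*)\big]\Big)
\]
is a supermartingale. Apply Ville's inequality, with a union bound over the stages and over a $1/T$-net of $\Theta$ of size at most $(3BT)^d$. Both $\ell_i$ and $\mathsf h_i^2$ are $2$-Lipschitz. With probability at least $1-\delta$ we obtain
\[
\sum_{i<t}\mathsf h_i^2(\theta)\le\sum_{i<t}\big(\ell_i(\theta)-\ell_i(\theta^*)\big)+\beta\qquad\text{for all }t\le T,\ \theta\in\Theta.
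\]
The left side is non-negative, so $\theta^*\in\cC_t$. Moreover, $\sum_{i<t}\mathsf h_i^2(\theta)\le2\beta$ for $\theta\in\cC_t$.

\textbf{Step 2: Ellipsoids.}
Let $X=\log(p_i(\theta)/p_i(\theta^*))$. Then $|X|\le L$, and $X$ differs from $\phi^\top(\theta-\theta^*)$ by a constant. Since $|e^{x/2}-1|\ge|x|/(2+|x|)$, taking moments under $p_i(\theta^*)$ gives
\[
\|\theta-\theta^*\|_{I_i}^2=\Var(X)\le\E X^2\le\min\{L^2,\ (2+L)^2\,\mathsf h_i^2(\theta)\}.
\]
Put $\Sigma_t=B^{-2}\mathrm{Id}+\sum_{i<t}I_i$. Then $\|\theta-\theta^*\|_{\Sigma_t}^2\le\gamma$ on $\cC_t$, and $\omega_t\le\gamma\min\{1,\tr(\Sigma_t^{-1}I_t)\}$.

\textbf{Step 3: Potential argument \citep{ay11}.}
We have
\[
\min\{1,\tr(\Sigma_t^{-1}I_t)\}\le2\log\big(1+\tr(\Sigma_t^{-1}I_t)\big)\le2\log\frac{\det\Sigma_{t+1}}{\det\Sigma_t}.
\]
As $\tr I_t\le1$, the sum over $t$ is at most $2d\log(1+B^2T)$. It remains to sum over $h$.
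\end{proof}

\begin{lmm}\label{lem:local}
Let $p=p_{t,h}(\theta_h^*)$ and $q=p_{t,h}(\theta)$ with $\theta\in\cC_{t,h}$. If $2\sqrt\kappa\,\omega_{t,h}\le1$, then $q\ge p/e$, and $|qf-pf|\le e\sqrt{\omega_{t,h}\Var_p(f)}$ for all $f$.
\end{lmm}

\begin{proof}
We have $q=pe^X/p(e^X)$ with $X=\phi^\top(\theta-\theta_h^*)$ and $\Var_p(X)\le\omega_{t,h}$. By \eqref{eq:osc}, $\osc(X)\le1$, so after a shift $X\in[0,1]$. Then $q\ge p/e$ and $\Var_p(q/p)\le\Var_p(e^X)\le e^2\omega_{t,h}$. Apply the Cauchy--Schwarz inequality to $qf-pf=\mathrm{Cov}_p(q/p,f)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We work on the event of Lemma~\ref{lem:conf}, where $V_h^*\le\widetilde V_{t,h}\le H$ by backward induction. Let $D_{t,h}=(\widetilde V_{t,h}-V_h^*)_+\in[0,H]$. Write $v_{t,h}$ and $g_{t,h}$ for $v_h$ and $g_h$ at $(s_{t,h},a_{t,h})$. Put $G=\sum_{t,h}g_{t,h}$ and $\mathcal V=\sum_{t,h}v_{t,h}$.

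\textbf{Step 1: One transition.}
Let $p=p_{t,h}(\theta_h^*)$, let $q$ be the law that attains the maximum in $\widetilde Q_{t,h}(s_{t,h},a_{t,h})$, and let $z_{t,h}=\Var_p(D_{t,h+1})$. Since $a_{t,h}$ is greedy,
\[
D_{t,h}(s_{t,h})+g_{t,h}-pD_{t,h+1}=(q-p)\widetilde V_{t,h+1}\le b_{t,h},
\]
where
\[
b_{t,h}=e\sqrt{\omega_{t,h}}\big(\sqrt{v_{t,h}}+\sqrt{z_{t,h}}\big)+2\sqrt\kappa\,H\omega_{t,h}.
\]
The inequality follows from Lemma~\ref{lem:local} if $2\sqrt\kappa\,\omega_{t,h}\le1$. Otherwise it holds because $b_{t,h}\ge H$.

Let $F(x)=x+x^2/(2H)$. Then $1\le F'\le2$ on $[0,H]$, and $F(pD_{t,h+1})=pF(D_{t,h+1})-z_{t,h}/(2H)$. By the mean value theorem,
\[
F(D_{t,h}(s_{t,h}))+g_{t,h}\le pF(D_{t,h+1})-\frac{z_{t,h}}{2H}+2b_{t,h}.
\]
Using $2e\sqrt{\omega z}\le z/(4H)+4e^2H\omega$, we get
\begin{equation}\label{eq:onestep}
F(D_{t,h}(s_{t,h}))+g_{t,h}\le pF(D_{t,h+1})-\frac{z_{t,h}}{4H}+2e\sqrt{\omega_{t,h}v_{t,h}}+34\sqrt\kappa\,H\omega_{t,h}.
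\end{equation}

\textbf{Step 2: Summing over transitions.}
The martingale differences $pF(D_{t,h+1})-F(D_{t,h+1}(s_{t,h+1}))$ are at most $3H/2$ and have conditional variance at most $4z_{t,h}$. By \eqref{eq:freedman} with $b=16H$, their sum is at most $\sum_{t,h}z_{t,h}/(4H)+16H\log(1/\delta)$. We telescope \eqref{eq:onestep} and apply the Cauchy--Schwarz inequality:
\[
G\le2e\sqrt{\Gamma\mathcal V}+50\sqrt\kappa\,H\Gamma.
\]
Solving for $G$ shows that, for all $A,\nu\ge0$,
\begin{equation}\label{eq:solve}
\mathcal V\le A+\nu G\quad\Longrightarrow\quad G\le4e\sqrt{\Gamma A}+4e^2\nu\Gamma+100\sqrt\kappa\,H\Gamma.
\end{equation}

\textbf{Step 3: Two bounds on $\mathcal V$.}
By definition, $\mathcal V\le TH^3\sg(\nu)^2+\nu G$ for every $\nu\ge0$.

For the second bound, let $\zeta_{t,h}=p\big((V_{h+1}^*)^2\big)-V_{h+1}^*(s_{t,h+1})^2$. We have
\[
V_h^*(s_{t,h})^2-(pV_{h+1}^*)^2\le2H(1+g_{t,h}),
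\]
so telescoping gives $\mathcal V\le\sum_{t,h}\zeta_{t,h}+2H^2T+2HG$. Each $\zeta_{t,h}$ is at most $H^2$ and has conditional variance at most $4H^2v_{t,h}$. By \eqref{eq:freedman} with $b=8H^2$,
\[
\mathcal V\le4H^2T+16H^2\log(1/\delta)+4HG.
\]

\textbf{Step 4: From gaps to regret.}
The sum $\sum_hg_{t,h}$ lies in $[0,H^2]$ and has conditional mean $V_1^*(s_1)-V_1^{\pi_t}(s_1)$. By \eqref{eq:freedman} with $b=2H^2$, we get $\Reg_T\le2G+4H^2\log(1/\delta)$. Inserting the two bounds of Step~3 in \eqref{eq:solve} proves the theorem. We have used four events, each of probability at least $1-\delta$.\qed

\subsection{Proof of Theorem~\ref{thm:priceup}}\label{app:priceup}

Take $\delta=1/40$. States at which all actions are deterministic contribute nothing to $\sg(\nu)$. So we consider states with a common reachable set.

\textbf{Part (i).} Let $D\le H$ be the difference between the optimal values of the two successors. Let $p_a$ be the probability of the better one, and let $a^*$ be optimal. Then $v_h(s,a)=p_a(1-p_a)D^2$ and $g_h(s,a)=|p_a-p_{a^*}|D$. Hence $v_h(s,a)\le v_h^*(s)+Hg_h(s,a)$, and $\sg(H)=\sg$. Apply Theorem~\ref{thm:upper} with $\nu=H$.

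\textbf{Part (ii).} The function $Y=V_2^*$ is known, and so is its oscillation $w$ on the common reachable set of $s_1$. If $w=0$, or if all actions at $s_1$ are deterministic, an optimal action is known. Otherwise, for some $\lambda>0$, let the learner choose $(a_{t,1},\theta)\in\cA\times\cC_{t,1}$ to maximise
\[
r_1(s_1,a)+qY-\lambda\Var_q(Y),\qquad q=p_{1,s_1,a}(\theta),
\]
and act optimally at stage $2$. Let $v^*=v_1^*(s_1)$ and $p=p_{t,1}(\theta_1^*)$. On the event of Lemma~\ref{lem:conf}, a comparison with the optimal action and $\theta_1^*$ gives
\[
g_{t,1}\le\lambda v^*+(q-p)Y-\lambda\Var_q(Y).
\]
If $2\sqrt\kappa\,\omega_{t,1}\le1$, Lemma~\ref{lem:local} bounds the last two terms by
\[
e\sqrt{\omega_{t,1}\Var_p(Y)}-\frac\lambda e\Var_p(Y)\le\frac{e^3\omega_{t,1}}{4\lambda}.
\]
Otherwise they are at most $1\le2\sqrt\kappa\,\omega_{t,1}$. Therefore
\[
\Reg_T\le\lambda v^*T+\frac{e^3\Gamma}{4\lambda}+2\sqrt\kappa\,\Gamma.
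\]
By \eqref{eq:osc}, $v^*$ is within a factor $2\kappa^{1/4}$ of the known number $\bar v=w^2\kappa^{-1/4}$. With $\lambda=\sqrt{\Gamma/(\bar vT)}$, we get $\Reg_T\lesssim\kappa^{1/8}\sqrt{\Gamma v^*T}+\sqrt\kappa\,\Gamma$. Finally, $W_T=v^*T$.

\textbf{Part (iii).} By \eqref{eq:osc}, $v_h(s,a)\le\sqrt\kappa\,v_h^*(s)$ for all $a$. Hence $\sg(0)\le\kappa^{1/4}\sg$. Apply Theorem~\ref{thm:upper} with $\nu=0$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Gambles}\label{app:gamble}

For $K\ge1$ and $x\in\R$, let $P_{K,x}(y)\propto K^{-|y|}e^{xy}$ on $y\in\{-1,0,1\}$. We call $x$ the \emph{tilt}. Let $\mu_K(x)$ be the mean of this law, and $\mu=\mu_1$. The function $\mu_K$ is odd and increasing, and $\mu_K'(x)$ is the variance. With $k=1/K$ and $z=\cosh x$, we have $\mu_K'(x)=(2kz+4k^2)/(1+2kz)^2$. For $|x|\le1/2$ we have $z\le1.13$, and
\begin{equation}\label{eq:var}
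\frac1{2K}\le\mu_K'(x)\le\min\Big\{1,\frac3K\Big\}.
\end{equation}
The upper bound holds for the second moment $2kz/(1+2kz)$. The lower bound amounts to $(1+2kz)^2\le4z+8k$. This holds at $k=0$ and $k=1$, hence in between by convexity.

Put $m=d-2$ and $B=1+2\log K\le2\sqrt K$. A \emph{gamble} in the direction of a unit vector $u\in\R^m$ is a state with three successors $y\in\{-1,0,1\}$ and two kinds of action. Their features, in $\R\times\R\times\R^m$, are
\[
\text{safe: }\ \phi(y)=\Big(-\frac{|y|}2,\ \frac y{2B},\ 0\Big),\qquad
\text{risky: }\ \phi(y)=\Big(0,\ 0,\ \frac{yu}{2B}\Big).
\]
For any $\theta\in\Theta$, the logits of one action differ by at most $1+\log K$. Every probability is thus at least $1/(3eK)\ge1/(9K)$, and we may take $\kappa=81K^2$.

At the stage of a gamble we use parameters $\theta=(B-1,\,2B\eta,\,2B\vartheta)$. They lie in $\Theta$ when $|\eta|\le1/(4B)$ and $\|\vartheta\|_2\le1/(4B)$. The safe action then has law $P_{K,\eta}$, and the risky action has law $P_{1,\langle u,\vartheta\rangle}$. Suppose that
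\begin{equation}\label{eq:small}
0<\Delta\le K^{-3/2}/16,
\end{equation}
so that $2K\Delta\le1/(4B)$. Then every $\vartheta$ with $\|\vartheta\|_2\le2\Delta$ is allowed. By \eqref{eq:var}, the mean of the safe action can be set to any value in $[-\Delta,\Delta]$ with some $|\eta|\le2K\Delta$.

\subsection{Guessing a Hidden Direction}

\begin{lmm}\label{lem:guess}
Let $\xi$ be uniform on a finite set $\cU$ of unit vectors, and let $\Delta>0$. A deterministic strategy chooses unit vectors $u_1,\dots,u_n$ adaptively, observes $y_k\sim P_{1,\Delta\langle u_k,\xi\rangle}$ after each choice, and outputs $\hat\xi\in\cU$. Then
\[
\pr(\hat\xi=\xi)\le e^{2\Delta\sqrt n}/|\cU|.
\]
\end{lmm}

\begin{proof}
Fix $\mathbf y=(y_1,\dots,y_n)$, which determines the $u_k$. The function $f_k(\vartheta)=-\log P_{1,\langle u_k,\vartheta\rangle}(y_k)$ is convex, and its gradient has norm at most $2$. Run online gradient descent \citep{zink03}: $\vartheta_1=0$ and $\vartheta_{k+1}=\vartheta_k-\tau\nabla f_k(\vartheta_k)$, with $\tau=\Delta/(2\sqrt n)$. By convexity,
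\[
\|\vartheta_{k+1}-\Delta\xi\|^2\le\|\vartheta_k-\Delta\xi\|^2-2\tau\big(f_k(\vartheta_k)-f_k(\Delta\xi)\big)+4\tau^2.
\]
Summing over $k$ gives, for every $\xi\in\cU$,
\[
\sum_k\big(f_k(\vartheta_k)-f_k(\Delta\xi)\big)\le\frac{\Delta^2}{2\tau}+2\tau n=2\Delta\sqrt n.
\]
Both $u_k$ and $\vartheta_k$ depend only on $y_1,\dots,y_{k-1}$. So $Q(\mathbf y)=\prod_ke^{-f_k(\vartheta_k)}$ is a probability distribution, and $\pr(\mathbf y\mid\xi)\le e^{2\Delta\sqrt n}Q(\mathbf y)$ for all $\mathbf y$ and $\xi$. Hence
\[
\pr(\hat\xi=\xi)=\frac1{|\cU|}\sum_{\mathbf y}\pr\big(\mathbf y\mid\xi=\hat\xi(\mathbf y)\big)\le\frac{e^{2\Delta\sqrt n}}{|\cU|}.\qedhere
\]
\end{proof}

\subsection{The Hard Instances}

Let $\cU$ be a maximal subset of $\{\pm m^{-1/2}\}^m$ whose distinct elements have inner product at most $1/2$. Every vertex of the cube has inner product more than $1/2$ with some $u\in\cU$. By Hoeffding's inequality, each $u$ accounts for a fraction at most $e^{-m/8}$ of the vertices. So $|\cU|\ge e^{m/8}$, which is the Gilbert--Varshamov bound.

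Let $J=2^j$ satisfy $H/6<J\le H/3$, and fix a stake $0<w\le H/6$. The action space is $\cU$, and states record the stage. An episode runs as follows.
\begin{enumerate}[nosep]
\item During the first $j$ stages, fair coins select a uniform index $i\in\{1,\dots,J\}$, whatever the actions.
\item At stage $j+1$, action $u$ leads deterministically to the state $(i,u)$. The learner stays there until stage $h_i=j+1+i\le2J$.
\item At stage $h_i$, the state $(i,u)$ is a gamble in direction $u$. One fixed action is safe and the others are risky.
\item The outcome $y$ is absorbing. It pays $w(1+y)$ in total, in equal parts at the stages $h>2J$.
\end{enumerate}
All other rewards and features are zero. Since $H-2J\ge H/3\ge2w$, rewards lie in $[0,1]$.

For $T\ge d^2H$, let $n=\lceil2T/J\rceil$ and $\Delta=m/(32\sqrt n)$. Since $6T/H\le n\le13T/H$ and $m\ge d/3$,
\begin{equation}\label{eq:Delta}
\frac d{350}\sqrt{H/T}\le\Delta\le\frac d{78}\sqrt{H/T}.
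\end{equation}
The instances are indexed by $\xi=(\xi_1,\dots,\xi_J)\in\cU^J$. At stage $h_i$ we take $\vartheta=\Delta\xi_i$, and at stages without a gamble the parameter is $0$. We use three variants.
\begin{itemize}[nosep,leftmargin=*]
\item \textbf{Regular.} We assume \eqref{eq:small} and choose $\eta$ so that the safe action has mean $\mu(3\Delta/4)$. The model is regular and does not depend on $T$.
\item \textbf{Noiseless.} Here $K=B=1$ and $\eta=0$. The safe action leads instead to a single absorbing state, which pays $w(1+\mu(3\Delta/4))$ over the same stages.
\item \textbf{Plain.} Here $K=B=1$ and $\eta=0$, and every action is risky.
\end{itemize}
For $K=1$, condition \eqref{eq:small} follows from \eqref{eq:Delta}. Let $(i_t,u_t)$ be the state reached in episode $t$. Call the episode a \emph{hit} if $u_t=\xi_{i_t}$, and let $N$ be the number of hits.

\begin{lmm}\label{lem:hard}
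Let $M\ge1$. For each variant and each learner there is $\xi$ such that, with probability at least $1-7Me^{-d/16}$,
\[
N<T/M\qquad\text{and}\qquad\Reg_T\ge wd\sqrt{HT}/5600.
\]
Moreover, for every $\xi$ we surely have $\sg(0)\le wH^{-3/2}$, and
\begin{itemize}[nosep]
\item $W_T\le w^2(N+3T/K)$ in the regular variant;
\item $W_T\le w^2N$ and $\nu_{\max}d^2H\le5600\,wd\sqrt{HT}$ in the noiseless variant;
\item $\nu_{\max}=0$ in the plain variant.
\end{itemize}
\end{lmm}

\begin{proof}
\textbf{Step 1: Values and variances.}
Put $g=w\Delta/8$. The risky action has value $w(1+\mu(\Delta))$ at $(i,\xi_i)$, and at most $w(1+\mu(\Delta/2))$ at every other $(i,u)$. When the safe action exists, \eqref{eq:var} shows that it is worse by at least $g$ at $(i,\xi_i)$ and better by at least $g$ elsewhere. In all variants, choosing $u\ne\xi_i$ at stage $j+1$ has a gap of at least $g$.

The optimal value at stage $j+1$ is $w(1+\mu(\Delta))$ for every $i$. The coins therefore have $v_h=0$, as do all deterministic transitions. Only the gamble contributes variance. By \eqref{eq:var}, it contributes at most $w^2$ for any action. For the safe action it contributes at most $3w^2/K$ in the regular variant and $0$ in the noiseless variant. This gives the bounds on $\sg(0)$ and $W_T$.

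In the noiseless variant $\nu_{\max}\le2w^2/g=16w/\Delta$, and we use \eqref{eq:Delta}. In the plain variant, all actions at a given state have the same variance, so $\nu_{\max}=0$.

\textbf{Step 2: The probability of a hit.}
Draw $\xi$ uniformly from $\cU^J$ and fix $t$. By the Chernoff bound, more than $n$ earlier episodes have index $i_t$ with probability at most $e^{-T/(3J)}\le e^{-m/16}$.

Fix a sequence $(i_1,\dots,i_T)$ for which this does not happen, and put $i=i_t$. Draw in advance the successive outcomes of each state--action pair. Condition on the learner's internal randomness, on $(\xi_{i'})_{i'\ne i}$, and on all outcomes except those of risky actions with index $i$. These variables are jointly independent of $\xi_i$ and of the remaining outcomes. Given them, $u_t$ is the output of a deterministic strategy that has made at most $n$ risky trials with index $i$. After padding to exactly $n$ trials, Lemma~\ref{lem:guess} bounds the conditional probability of a hit by
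\[
e^{2\Delta\sqrt n-m/8}=e^{-m/16}.
\]
So each episode is a hit with probability at most $\varepsilon=2e^{-m/16}$.

\textbf{Step 3: Putting the steps together.}
Let $\bar N=\sum_t\pr(\text{hit in episode }t\mid\xi,\text{past},\pi_t)$. By Step~1, $\Reg_T\ge g(T-\bar N)$. By Step~2, $\E N=\E\bar N\le\varepsilon T$. Markov's inequality gives $N<T/M$ and $\bar N\le T/2$, except with probability
\[
(M+2)\varepsilon\le6e^{1/8}Me^{-d/16}\le7Me^{-d/16}.
\]
This holds on average over $\xi$, hence for some $\xi$. On this event $\Reg_T\ge w\Delta T/16$, and \eqref{eq:Delta} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\Psi=\Psi(\sigma,\nu)$. If $\Psi=0$, a model with zero rewards suffices. Otherwise take
\begin{equation}\label{eq:stake}
w=\frac{\Psi}{11200\,d\sqrt{HT}}\le\frac H6.
\end{equation}
In every variant, Lemma~\ref{lem:hard} gives $\Reg_T\ge c\Psi$ with the required probability.

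If $dH^2\sigma\sqrt T\ge\Psi/2$, use the plain variant. Then $\nu_{\max}=0$ and $\sg\le wH^{-3/2}\le\sigma$.

Otherwise $\nu d^2H\ge\Psi/2$, and we use the noiseless variant. Then $\nu_{\max}d^2H\le\Psi/2$, so $\nu_{\max}\le\nu$. If $M=T$, then $N<1$ and $\sg=0$. If $M<T$, then $N\le TH\sigma^2$, so $W_T\le w^2TH\sigma^2\le TH^3\sigma^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:profile}]
Now let $\Psi\le dH^{3/2}\sqrt T$ denote the infimum in the statement. We may assume that it is positive. Put $\nu_0=\Psi/(2d^2H)$. By the definition of $\Psi$, we have $\psi(\nu_0)\ge\Psi/(2dH^2\sqrt T)$.

Use the noiseless variant with the stake \eqref{eq:stake} and $M=T$. On the event of Lemma~\ref{lem:hard}, we have $\Reg_T\ge c\Psi$ and $\sg=0$, while $\nu_{\max}\le\nu_0$. For $\nu\ge\nu_0$ this gives $\sg(\nu)=0$. For $\nu<\nu_0$, we have $\sg(\nu)\le wH^{-3/2}\le\psi(\nu_0)\le\psi(\nu)$.
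\end{proof}

\section{Proof of Theorem~\ref{thm:pricelow}}\label{app:pricelow}

Let $K=\sqrt\kappa/9$, so that $B=1+2\log K\le\log\kappa$. By the choice of $C$, we may assume $K\ge400$. The guarantee reads $\Reg_T\le\Lambda d\sqrt{HW_T}+R$.

\textbf{Step 1: A common scheme for (a) and (b).}
Both models contain a single gamble, with $m=1$ and $u=1$. Its outcome $y$ is absorbing and pays $(1+y)/2$ at the last stage. All other rewards are zero. We will choose an integer $n$ with $T/K\le n\le T/10$, and set $\Delta=1/(20\sqrt n)$. Since $T\ge K^4$, we have $n\ge K^3$, and \eqref{eq:small} holds.

Consider two instances, with laws $\pr^-$ and $\pr^+$, which differ only in the tilt of the risky action. It is $-2\Delta$ in the first and $2\Delta$ in the second. Let $A_t$ be an event that is decided before the outcome of the gamble is drawn, and that holds whenever the risky action is played. Define $N$ and $\bar N$ as in Appendix~\ref{app:not}.

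The event $\{N\le n\}$ is determined by the first $n$ risky outcomes and by randomness whose law is common to both instances. Each risky outcome contributes at most $(4\Delta)^2/2$ to the Kullback--Leibler divergence, for a total of at most $0.02$. By Pinsker's inequality, the two probabilities of $\{N\le n\}$ differ by at most $0.1$. Together with \eqref{eq:count}, this gives
\begin{equation}\label{eq:transfer}
\pr^-(N\le n)\ge0.8\ \Longrightarrow\ \pr^+\big(N\le n,\ \bar N\le3n,\ \text{the guarantee holds}\big)\ge0.5.
\end{equation}
Put $c_1=10^{-4}$. For $c$ small enough, the hypothesis on $R$ gives $R\le c_1\sqrt{T/K}\le c_1\sqrt n$.

\textbf{Step 2: Proof of (a).}
The initial state is the gamble, and the safe action has tilt $0$. Let $A_t$ be the event that the risky action is played, and let $n=\lceil T/\sqrt K\rceil$. By \eqref{eq:var}, the gap between the two actions is at least $\Delta/2$ in both instances. Suppose that $\Lambda\le c_1K^{1/4}$.

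Under $\pr^-$ the safe action is optimal, so $W_T\le T/K$. When the guarantee holds,
\[
\bar N\Delta/2\le\Reg_T\le3\sqrt2\,c_1K^{1/4}\sqrt{T/K}+R\le6c_1\sqrt n.
\]
Hence $\bar N\le240c_1n$. By \eqref{eq:count}, $\pr^-(N\le n)\ge0.8$.

On the event in \eqref{eq:transfer}, we have $W_T\le T/4$, and therefore
\[
\frac{K^{1/4}\sqrt T}{120}\le\frac{T\Delta}4\le\frac{(T-\bar N)\Delta}2\le\Reg_T\le4c_1K^{1/4}\sqrt T.
\]
This is a contradiction. So $\Lambda>c_1K^{1/4}\ge c\kappa^{1/8}$.

\textbf{Step 3: Proof of (b).}
Both actions at $s_1$ have the reachable set $\{s_{\rm in},s_{\rm out}\}$, and each action aims at a different one of these states. The target has feature $(1/2,0,0)$ and the other state has feature $0$. This is compatible with $\kappa=81K^2$. With $\theta_1^*=(B-1,0,0)$, the target is missed with probability $\alpha=1/(1+K)$.

At stage $2$, the state $s_{\rm out}$ leads to $y=0$ under both actions. The state $s_{\rm in}$ is the gamble, and its safe action has mean $-\mu(\Delta)$. Let $A_t$ be the event that $s_{\rm in}$ is visited, and let $n=\lceil8T/K\rceil$. In both instances, the values $V_2^*(s_{\rm in})$ and $V_2^*(s_{\rm out})$ differ by at most $\Delta$. So stage $1$ contributes at most $T\Delta^2\le K\le n/K$ to $W_T$. Suppose that $\Lambda\le c_1\sqrt K$.

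Under $\pr^-$, the safe action is optimal at $s_{\rm in}$, and $s_{\rm in}$ is worse than $s_{\rm out}$ by at least $\Delta/4$. Hence $W_T\le(N+n)/K$. When the guarantee holds,
\[
(\bar N-\alpha T)\Delta/4\le\Reg_T\le7c_1\sqrt{N+n}.
\]
Since $\alpha T\le n/8$, this gives $\bar N\le n/8+560c_1(N+n)$. If also $N\le2\bar N+5$, then
\[
N\le n/4+5+(N+n)/4,
\]
and so $N\le n$. Therefore $\pr^-(N\le n)\ge0.8$.

Under $\pr^+$, the state $s_{\rm in}$ is better than $s_{\rm out}$ by at least $\Delta/2$. On the event in \eqref{eq:transfer}, we have $W_T\le N/4+n/K\le n\le9T/K$, and therefore
\[
\frac{\sqrt{KT}}{240}\le\frac{T\Delta}4\le\frac{((1-\alpha)T-\bar N)\Delta}2\le\Reg_T\le17c_1\sqrt T.
\]
This is a contradiction. So $\Lambda>c_1\sqrt K\ge c\kappa^{1/4}$.

\textbf{Step 4: Proof of (c).}
Use the regular variant of Appendix~\ref{app:lower} with $w=H/6$. Condition \eqref{eq:small} follows from \eqref{eq:Delta} and $T\ge\kappa^2d^2H$. Apply Lemma~\ref{lem:hard} with $M=K$. For $d\ge C\log\kappa$, its event has probability at least $1/2$, so it meets the event on which the guarantee holds. On the intersection, $W_T\le4w^2T/K$ and
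\[
\frac{wd\sqrt{HT}}{5600}\le\Reg_T\le\frac{2\Lambda}{\sqrt K}\,wd\sqrt{HT}+R.
\]
For $c$ small enough, $R$ is at most half of the left side. Hence $\Lambda\ge\sqrt K/22400\ge c\kappa^{1/4}$.\qed

\section{The Exploration Routine of Boudart et al.}\label{app:explo}

Lemma~1 of \citet{bgr26} asserts that, with probability $1-\delta$, their Algorithm~1 returns sets $\Theta_h\ni\theta_h^*$ on which every logit varies by at most $1/(3\sqrt2)$. The routine selects its action by maximising a weighted norm of $\phi(s'|s,a)$ over all triples $(s,a,s')$, whether or not $s$ is the current state.

Take $d=B=1$, $H=3$ and two actions $a,b$. All features of $b$ are $0$, and all features of $a$ lie in $\{-1,1\}$. Every transition is deterministic, with one exception: at stage $2$, action $a$ at a state $s^\circ$ has two successors, with features $1$ and $-1$. The state $s^\circ$ is reached only by playing $b$ at stage $1$. All the assumptions of \citet{bgr26} hold.

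The routine always plays $a$, so it never visits $s^\circ$. The law of $\Theta_2$ is thus the same for $\theta_2^*=1$ and $\theta_2^*=-1$. For $\delta<1/2$, the lemma would imply that, with positive probability, $\Theta_2$ contains both values and has diameter at most $1/(3\sqrt2)$. This is impossible.

The proof of their Theorem~3 relies on this lemma. Our Theorem~\ref{thm:upper} shows that a bound of the form they announce does hold, for an algorithm that omits the routine.

\end{document}
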